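\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{tAch}{Theorem \ref*{thm:ach}}
\newtheorem*{tCon}{Theorem \ref*{thm:con}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
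\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Threshold for Gaussian Database Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dai, Cullina and Kiyavash that exact alignment of two Gaussian databases with $n$ users has its threshold at $I=2\log n$, where $I$ is the mutual information between matched features. Both directions come from applying Jensen's inequality to one random variable of mean $e^{-I}$. No cycle decomposition, canonical correlations or large deviation lower bounds are needed. The converse holds for every covariance and dimension once $I\le 2\log n-\frac12\log\log n-\omega(1)$.
\end{abstract}

\section{Introduction}

Suppose that two organizations keep records on the same $n$ people. Each record is a vector of measurements, and the two records of one person are jointly Gaussian with a known law. The names have been removed and the records shuffled. Someone who obtains both databases would like to pair the records up again, either to merge the data or to undo its anonymization.

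Dai, Cullina and Kiyavash \cite{DCK19} showed that the possibility of doing so without error is decided by the mutual information $I$ between two matched records. The maximum a posteriori (MAP) estimator succeeds with high probability if $I\ge2\log n+\omega(1)$. If $I\le(2-\Omega(1))\log n$ and the records consist of a growing number of i.i.d.\ coordinates, every estimator fails with high probability. We reprove this main result, their Theorems 1 and 2. Their separate results on partial alignment are not treated here.

The original proof follows the plan of Cullina et al.\ for finite alphabets \cite{CMK18}, who factor a Chernoff bound over the cycles of a permutation and compare each cycle with a $2$-cycle through singular values. In the Gaussian case, Dai et al.\ pass to canonical correlations, factor a determinant into circulant blocks, and bound each block by an exchange argument. Their converse also uses Cram\'er's theorem. Kunisky and Niles-Weed have analyzed isotropic features through the spectra of cycle Laplacians \cite{KNW22}, and Wang et al.\ have sharpened the converse for that model \cite{WWXY22}. Dai et al.\ later treated databases of unequal size using cycles and paths \cite{DCK23}. Recently Wang and Hu have extended the converse at $(2-\Omega(1))\log n$ to all Gaussian laws by exponential tilting in canonical coordinates \cite[Section 4]{WH26}.

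Our proof replaces these computations by two short lemmas. The first bounds the probability that an \emph{average} of permutation matrices scores as well as the truth, in terms of the sum of its squared entries. An average of two matrices gives achievability, and an average of three controls the variance in the converse. The second lemma bounds the probability of a transposition error from below. The first is Jensen's inequality for a concave function, and the second is Jensen's inequality for a convex function of the same variable.

Several ingredients are borrowed. The union bound, the Chernoff bound and the second moment method over transpositions are those of \cite{CMK18,DCK19}. The observation that only the range and the sum of the eigenvalues matter is made, one cycle at a time, in \cite[Lemma 4.4]{DCK19}, which is the closest precedent for our first lemma. We average over the noise first, as in \cite{KNW22,WWXY22}. Rotating a Gaussian signal to diagonalize a Chernoff exponent is a standard device for fading channels \cite{TSC98}, as is applying Jensen's inequality to an averaged Gaussian tail.

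Similar methods are used in graph alignment, where features belong to pairs of users. For Gaussian edge weights, Ganassali has proved a converse by counting transpositions, with a $\log\log n$ correction analogous to ours \cite{Gan22}.

\section{Model}

\paragraph{Notation}
Vectors carry arrows and matrices are bold. The $i$-th row of $\bX$ is $\bX_i$, and $\Id$ is the identity matrix. For both vectors and matrices, $\ip{\cdot}{\cdot}$ is the sum of entrywise products and $\|\cdot\|^2$ is the sum of squared entries. Logarithms are natural, and $Q(x)$ is the probability that a standard normal variable exceeds $x$.

\subsection{Problem formulation}

The databases are matrices $\bA\in\R^{n\times d_a}$ and $\bB\in\R^{n\times d_b}$. The matching is a uniformly random $n\times n$ permutation matrix $\bM$. Given $\bM$, the pairs $((\bM\bA)_i,\bB_i)$ are independent copies of $(\vec A,\vec B)\sim\calN(\vec\mu,\bSigma)$. This law is known and may depend on $n$, as may the dimensions. The task is to find $\bM$ from $\bA$ and $\bB$. We write $I=I(\vec A;\vec B)$.

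We may take $\vec\mu=\vec0$ and $\bSigma$ invertible. Indeed, center each feature vector and restrict it to its support. If $\bSigma$ is still singular, then a nonconstant linear function of $\vec A$ equals a linear function of $\vec B$. In that case $I=\infty$, and comparing the values of these functions reveals $\bM$ almost surely.

\paragraph{Signal plus noise form}
Linear regression gives $\vec B=\bK\vec A+\vec N$, where $\vec N\sim\calN(\vec0,\bGamma)$ is independent of $\vec A$ and $\bGamma$ is invertible. Put $\vec X=\bGamma^{-1/2}\bK\vec A$ and $\vec Y=\bGamma^{-1/2}\vec B$. Then
\[
\vec Y=\vec X+\vec Z,\qquad \vec Z\sim\calN(\vec0,\Id)\text{ independent of }\vec A .
\]
The signal $\vec X$ is a centered Gaussian vector, possibly degenerate. Let $\bX$ and $\bY$ be the matrices obtained by applying these maps to the rows of $\bA$ and $\bB$.

\subsection{Correlation measure}

In terms of differential entropy, $I=h(\vec Y)-h(\vec Z)=\frac12\log\det\Cov(\vec Y)$. So the Gaussian density of $\vec Y$ at the origin is $(2\pi)^{-d_b/2}e^{-I}$. By conditioning on $\vec X$, the same density is $(2\pi)^{-d_b/2}\,\E e^{-\|\vec X\|^2/2}$. Hence
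\begin{equation}\label{eq:W}
\E W=e^{-I},\qquad\text{where } W=e^{-\|\vec X\|^2/2}.
\end{equation}
This is all that we will need to know about the covariance.

\section{Results}

Both statements hold for arbitrary dimensions and covariances, as $n\to\infty$.

\newcommand{\thmAch}{\textbf{\upshape(Achievability)} If $I\ge2\log n+\omega(1)$, then the MAP estimate equals $\bM$ with probability $1-o(1)$.}
\begin{theorem}\label{thm:ach}
\thmAch
\end{theorem}

\newcommand{\thmCon}{\textbf{\upshape(Converse)} If $I\le2\log n-\frac12\log\log n-\omega(1)$, then every estimate equals $\bM$ with probability $o(1)$.}
\begin{theorem}\label{thm:con}
\thmCon
\end{theorem}

Theorem \ref{thm:ach} is \cite[Theorem 1]{DCK19}. Theorem \ref{thm:con} contains \cite[Theorem 2]{DCK19}, because its hypothesis is weaker than $I\le(2-\Omega(1))\log n$.

\section{MAP estimation}

\paragraph{Matching algorithm}
Since $\bM$ is uniform and independent of $\bA$, the posterior probability of a permutation matrix $\bP$ is proportional to $e^{-\|\bY-\bP\bX\|^2/2}$. As $\|\bP\bX\|=\|\bX\|$, the MAP estimator maximizes the score $\ip{\bY}{\bP\bX}$. No estimator has a higher probability of success.

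Relabeling the users only permutes the scores, so from now on we take $\bM=\Id$. The pairs $(\bX_i,\bY_i)$ are then independent copies of $(\vec X,\vec Y)$.

\subsection{Achievability analysis}

The score is linear in $\bP$, so it makes sense for any matrix. Lemma \ref{lem:upper} uses this freedom, and Theorem \ref{thm:ach} follows from it by a union bound.

\begin{definition}
For an $n\times n$ matrix $\bD$, let $\calE(\bD)$ be the event that $\ip{\bY}{\bD\bX}\ge\ip{\bY}{\bX}$.
\end{definition}

\begin{lemma}\label{lem:upper}
If $\bD$ is an average of permutation matrices, then $\Pr[\calE(\bD)]\le e^{-(n-\|\bD\|^2)I}$.
\end{lemma}

\begin{proof}
Given $\bX$, the variable $\ip{\bY}{\bD\bX-\bX}$ is normal with mean $\ip{\bX}{\bD\bX-\bX}$ and variance $\|\bD\bX-\bX\|^2$. By Markov's inequality,
\[
\Pr[\calE(\bD)]\le\E e^{\ip{\bY}{\bD\bX-\bX}}=\E e^{-(\|\bX\|^2-\|\bD\bX\|^2)/2}.
\]
An average of permutation matrices does not increase lengths. Thus $\Id-\bD^\top\bD=\bU^\top\diag(\lambda_1,\dots,\lambda_n)\bU$ with $\bU$ orthogonal and $0\le\lambda_i\le1$, and
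\[
\|\bX\|^2-\|\bD\bX\|^2=\sum_i\lambda_i\|(\bU\bX)_i\|^2,\qquad \sum_i\lambda_i=n-\|\bD\|^2 .
\]
The rows of $\bX$ are i.i.d.\ centered Gaussian vectors, so $\bU\bX$ has the same law as $\bX$. By the concavity of $w\mapsto w^{\lambda_i}$ and \eqref{eq:W},
\[
\Pr[\calE(\bD)]\le\prod_i\E\big[W^{\lambda_i}\big]\le\prod_i(\E W)^{\lambda_i}=e^{-(n-\|\bD\|^2)I}.\qedhere
\]
\end{proof}

\begin{tAch}
\thmAch
\end{tAch}

\begin{proof}
Let $\bP$ move exactly $k$ users, and let $\bD=(\Id+\bP)/2$. Then $\calE(\bP)=\calE(\bD)$. A row of $\bD$ has squared norm $1/2$ if its user is moved and $1$ otherwise, so Lemma \ref{lem:upper} gives $\Pr[\calE(\bP)]\le e^{-kI/2}$. At most $\binom nk k!\le n^k$ permutations move exactly $k$ users. Since $ne^{-I/2}=o(1)$, the probability of error is at most
\[
\sum_{\bP\ne\Id}\Pr[\calE(\bP)]\le\sum_{k\ge2}\big(ne^{-I/2}\big)^k=o(1).\qedhere
\]
\end{proof}

\subsection{Converse analysis}

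We show that some transposition is likely to outscore the truth. Let $\bT_{ij}$ be the permutation matrix that exchanges $i$ and $j$. If $I=0$, the databases are independent of $\bM$ and there is nothing to prove. So let $I>0$. By \eqref{eq:W} the Gaussian vector $\vec X$ is not identically zero, and hence it is nonzero almost surely.

\begin{lemma}\label{lem:lower}
We have $\Pr[\calE(\bT_{ij})]\ge Q(\sqrt{2I})$, and the scores of $\bT_{ij}$ and $\Id$ are almost surely different.
\end{lemma}

\begin{proof}
The score of $\Id$ minus that of $\bT_{ij}$ is $\ip{\bY_i-\bY_j}{\bX_i-\bX_j}$. The pair $(\bX_i-\bX_j,\bY_i-\bY_j)$ has the law of $\sqrt2(\vec X,\vec Y)$, so this difference has the law of $2(\|\vec X\|^2+\ip{\vec Z}{\vec X})$. Conditioning on $\vec X$ shows that it is almost surely nonzero, and that it is negative with probability $\E Q(\|\vec X\|)$.

Define $f$ on $(0,1)$ by $f(e^{-x^2/2})=Q(x)$ for $x>0$. Differentiating gives $f'(e^{-x^2/2})=1/(\sqrt{2\pi}\,x)$, so $f'$ is increasing and $f$ is convex. By \eqref{eq:W},
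\[
\E Q(\|\vec X\|)=\E f(W)\ge f(e^{-I})=Q(\sqrt{2I}).\qedhere
\]
\end{proof}

\begin{tCon}
\thmCon
\end{tCon}

\begin{proof}
Let $p=\Pr[\calE(\bT_{12})]$ and $q=\Pr[\calE(\bT_{12})\cap\calE(\bT_{13})]$. Integrating the normal density over $[x,x+\frac1{1+x}]$ gives $Q(x)\ge e^{-1-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$. Since $I\le2\log n$ for large $n$, Lemma \ref{lem:lower} yields
\[
p\ge\Omega\big(e^{-I}/\sqrt{\log n}\big).
\]
By linearity of the score, $\calE(\bT_{12})\cap\calE(\bT_{13})\subseteq\calE(\bD)$ for
\[
\bD=\frac{\Id+\bT_{12}+\bT_{13}}3=\begin{bmatrix}1/3&1/3&1/3\\1/3&2/3&0\\1/3&0&2/3\end{bmatrix}\oplus\Id .
\]
Here $n-\|\bD\|^2=3-\frac{13}9=\frac{14}9$, so Lemma \ref{lem:upper} yields $q\le e^{-14I/9}$.

Let $S$ be the number of pairs $i<j$ for which $\calE(\bT_{ij})$ occurs. Ties have probability zero, so the MAP estimator, and therefore every estimator, succeeds with probability at most $\Pr[S=0]$. The events of disjoint pairs are independent, and each pair meets fewer than $2n$ others. Thus $\E S=\binom n2p$ and $\Var S\le\binom n2(p+2nq)$. By Chebyshev's inequality,
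\[
\Pr[S=0]\le\frac{p+2nq}{\binom n2p^2}\le\calO\left(\frac{e^{I}\sqrt{\log n}}{n^2}+\frac{e^{4I/9}\log n}{n}\right).
\]
The first term is $o(1)$ by hypothesis, and the second is at most $n^{-1/9}\log n$.
\end{proof}

\end{document}
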